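# Estimating an average quantum state and its spectrum from one copy per source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the average of $n$ unknown and possibly different $d$-dimensional quantum states, given a single copy of each. We prove that $\Theta(d^2\min\{(\varepsilon\log d)^{-2},(\varepsilon\log d)^{-4}\})$ sources are necessary and sufficient to estimate the spectrum of the average within $\varepsilon$ in $\ell_1$ distance. We then prove that $\Theta(rd/\varepsilon^2)$ sources are necessary and sufficient to estimate an average of rank $r$ in trace distance, which answers a question of De Palma, Fanizza, Mowry and O'Donnell. In both tasks, non-identical sources cost only a constant factor more than identical ones.

## 1 Introduction

Quantum learning theory asks how many copies of an unknown state must be measured to learn something about it. Two of its basic tasks are *tomography*, which returns a description of the state, and *spectrum estimation*, which returns only the eigenvalues.

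The learner usually receives $n$ identical copies of a $d$-dimensional state and measures them jointly. The *empirical Young diagram* (EYD, [1]) then estimates the spectrum with $O(d^2/\varepsilon^2)$ copies [2]. Keyl's algorithm [2] and the *pretty good measurement* (PGM, [3, 4]) estimate a state of rank $r$ with $O(rd/\varepsilon^2)$ copies. EYD was recently shown to be suboptimal [5], and further work [6, 7] determined the logarithmic saving that is possible.

A real device drifts, however, and some preparations cannot be repeated. The learner then holds one copy of each of $n$ unknown states, and the natural target is their average:
$$\varrho=\rho_1\otimes\cdots\otimes\rho_n,\qquad \rho=\frac1n\sum_{t=1}^n\rho_t .$$
Garg et al. [8] introduced the classical version of this model. They showed that, with one draw per source, even testing uniformity requires $\Omega(d)$ sources. The classical logarithmic saving for estimating sorted probabilities [9] is therefore lost.

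De Palma et al. [10] showed that one quantum copy per source is enough to test whether $\rho$ equals a given state at the usual rate $O(d/\varepsilon^2)$. They observed that local measurements learn $\rho$ with $O(d^3/\varepsilon^2)$ sources, and left the sample complexity of learning open [10, Sections 3 and 4]. We know of no earlier bound for the spectrum in this model other than those obtained through tomography with local measurements.

Section 2 gives the limits that already hold for identical copies. Section 3 attains them for arbitrary product states. We show that, for all $n\ge1$ and $d\ge2$, the minimax $\ell_1$ error for the spectrum has order
$$\varepsilon_*(n,d)=\min\left\{1,\ \frac{(d^2/n)^{1/4}}{\log d},\ \frac{(d^2/n)^{1/2}}{\log d}\right\}.\tag{1}$$
In contrast with the classical case, the whole logarithmic saving survives. We then show that $\rho$ can be estimated with infidelity $O((rd+\log(1/\delta))/n)$ and failure probability $\delta$, the rate obtained for identical copies in [4].

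We use the following notation. The eigenvalues of $\rho$ are $\alpha_1\ge\dots\ge\alpha_d$, with eigenvectors $v_j$. We write $x=\sqrt n\,\alpha$, and $\mathcal X$ is the set of nonincreasing vectors in $[0,\infty)^d$ with sum $\sqrt n$. The operator $S_{st}$ swaps sites $s$ and $t$. The norm $\|\cdot\|$ is the operator norm, and the fidelity is $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

## 2 Copies prepared by a single source

Identical copies are a special case of our model, so lower bounds for them apply to it.

### 2.1 Limits of spectrum estimation

**Theorem 1 (Lower bound for the spectrum).** *For every estimator $\hat\alpha$ there is a state $\rho$ such that, on input $\rho^{\otimes n}$, $\|\hat\alpha-\alpha\|_1\ge c\,\varepsilon_*(n,d)$ with probability at least $1/3$.*

To our knowledge, the rate (1) for identical copies is due to Wang [6] for the lower bound and to Bakshi, Singh and Tan [7] for the upper bound. We claim no novelty for that case. Appendix A proves Theorem 1 by the standard method of moment-matched priors (see [11, 6]), so that none of our results depends on those two papers.

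### 2.2 Limits of tomography

At constant confidence and for small enough $\varepsilon$, estimating a state of rank at most $r$ requires $\Omega(rd/\varepsilon)$ identical copies for infidelity $\varepsilon$ [12]. It requires $\Omega(rd/\varepsilon^2)$ copies for trace distance $\varepsilon$ ([3] for $r=d$, and [13] in general).

## 3 Copies prepared by multiple sources

From now on $\rho_1,\dots,\rho_n$ are arbitrary.

### 3.1 Schur sampling with multiple sources

*Weak Schur sampling* projects onto the isotypic components of the symmetric group acting on $(\mathbb C^d)^{\otimes n}$. Its outcome is a Young diagram $\lambda$ with $n$ boxes and at most $d$ rows. The content $c(\square)$ of a box is its column index minus its row index. We use three standard facts.

- **(F1)** The operators $J_t=\sum_{s<t}S_{st}$ commute. A symmetric function of them acts on the component $\lambda$ as its value at the contents of $\lambda$. In the irreducible representation $\lambda$, the eigenvalues of $J_n$ are the contents of the removable boxes, with multiplicities $\dim(\lambda-\square)$ [14].
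- **(F2)** Kerov's formula for the co-transition measure [15], written as a product over boxes, is
$$\zeta\prod_{\square\in\lambda}\Big(1-\frac1{(\zeta-c(\square))^2}\Big)=\zeta-n\sum_{\square\text{ removable}}\frac{\dim(\lambda-\square)}{\dim\lambda}\,\frac1{\zeta-c(\square)} .$$
- **(F3)** The occupation numbers in any orthonormal basis can be measured jointly with $\lambda$, and $\lambda$ majorizes them (Young's rule).

For $z=u+2i$ with $u\in\mathbb R$, define
$$X_t=\frac1{\sqrt n}\sum_{s\ne t}S_{st},\qquad Z(z)=\frac1n\sum_{t=1}^n(z-X_t)^{-1}.$$
The operator $Z(z)$ comes from the center of the group algebra. It is thus a known scalar on each component, and we also regard it as a function of the outcome $\lambda$. This scalar is the Cauchy transform of a probability measure, so
$$|Z|\le\tfrac12,\qquad |Z'|\le\tfrac14,\qquad \operatorname{Im}Z\le0.\tag2$$
For a candidate $\xi\in\mathcal X$, put
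$$H_\xi(w)=\sum_j\frac{\xi_j}{w-\xi_j},\qquad \mathrm{res}_\xi(u)=\frac{|\sqrt n\,Z(z)-H_\xi(z-Z(z))|}{|z|},\qquad A(\xi)=\int_{\mathbb R}\min\{\mathrm{res}_\xi,\mathrm{res}_\xi^2\}\,du .$$

**Lemma 2 (Fixed-point equation).** *For every product state, $\mathbb E A(x)\lesssim\sqrt d$.*

The proof is in Appendix B. The equation $\mathrm{res}_x=0$ is Pastur's equation [16] for the free convolution of $\sum_j\alpha_j\delta_{x_j}$ with a semicircle law. The link between Young diagrams and free probability is due to Biane [17]. The point of the lemma is that the equation involves the sources only through their average, with an error that is uniform over them.

The equation gives the fine structure of the spectrum. The coarse structure comes from EYD. Let $y=\lambda/\sqrt n$, let $K\ge1$ be an integer, and put
$$B(\xi)=\sup\Big\{\Big|\sum_{j=1}^d f(\xi_j)-\sum_{j=1}^d f(y_j)\Big| : |f'|\le1,\ |f''|\le K^{-2}\Big\}.$$

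**Lemma 3 (Smooth statistics of EYD).** *For every product state, $\mathbb E B(x)\le\sqrt d+d/K^2$.*

*Proof.* Let $\sqrt n\,h_j$ be the occupation number of $v_j$, coupled with $\lambda$ by (F3). It is a sum of independent Bernoulli variables, so $\mathbb Eh_j=x_j$ and $\operatorname{Var}h_j\le\alpha_j$. Hence $\mathbb E\|h-x\|_1\le\sqrt d$ and $\mathbb E\|h\|_2^2\ge n\operatorname{tr}\rho^2$.

Both functions $t^2/(2K^2)\pm f(t)$ are convex, and $y$ majorizes $h$. Therefore
$$B(x)\le\|h-x\|_1+\frac{\|y\|_2^2-\|h\|_2^2}{2K^2}.$$
We bound the second moment as in [2]. By (F1), $\sum_{s\ne t}S_{st}$ acts as $\sum_i\lambda_i(\lambda_i-2i+1)$. Thus
$$\mathbb E\sum_i\lambda_i^2\le\sum_{s\ne t}\operatorname{tr}(\rho_s\rho_t)+2dn\le n^2\operatorname{tr}\rho^2+2dn .$$
Dividing by $n$ and substituting proves the lemma. ∎

### 3.2 The optimal spectrum estimator

The next lemma says that two candidates which both fit the data are close.

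**Lemma 4 (Stability).** *There is an absolute constant $C_1$ such that, for every outcome $\lambda$ and all $\xi,\xi'\in\mathcal X$,*
$$\|\xi-\xi'\|_1\lesssim\frac{\min\{d,\ d^{1/2}n^{1/4}\}}K+\frac d{K^2}+B(\xi)+B(\xi')+C_1^K\big(A(\xi)+A(\xi')\big).$$

The proof is in Appendix C. Resolving the spectrum at scale $1/K$ multiplies the error in the equation by $C_1^K$. That error is only $\sqrt d$, so $K$ can be of order $\log d$.

Take $K=\max\{1,\lfloor c\log d\rfloor\}$, with $c$ small enough that $C_1^K\lesssim d^{1/4}$. Our estimator performs weak Schur sampling and returns
$$\hat\alpha=\hat x/\sqrt n,\qquad \hat x\in\operatorname*{arg\,min}_{\xi\in\mathcal X}\ \big\{B(\xi)+d^{1/4}A(\xi)\big\}.$$
The minimum exists because the criterion is lower semicontinuous. El Karoui [18] used a fit to a fixed-point equation in a similar way for covariance matrices.

**Theorem 5 (Optimal spectrum estimation).** *For every product state, $\mathbb E\|\hat\alpha-\alpha\|_1\lesssim\varepsilon_*(n,d)$. Consequently, for $\varepsilon$ below an absolute constant, the number of sources needed for error $\varepsilon$ with probability $3/4$ is*
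$$\Theta\left(d^2\min\left\{\frac1{(\varepsilon\log d)^2},\ \frac1{(\varepsilon\log d)^4}\right\}\right).$$

*Proof.* The criterion at $\hat x$ is at most its value at $x$. By Lemmas 2 and 3, that value has expectation $O(d^{3/4}+d/K^2)=O(d/K^2)$. Lemma 4, divided by $\sqrt n$, gives
$$\mathbb E\|\hat\alpha-\alpha\|_1\lesssim\frac{\min\{(d^2/n)^{1/2},(d^2/n)^{1/4}\}}{K}+\frac{(d^2/n)^{1/2}}{K^2}.$$
If $n\ge d^2$, the second term is at most the first. If $n<d^2$, it is the square of the first. Since the error never exceeds $2$, the bound follows. Markov's inequality and Theorem 1 give the sample complexity. ∎

If $\rho$ is known to have rank at most $r\ge2$, then $r$ can replace $d$. Indeed $\rho_t\preceq n\rho$, so every source lives on the support of $\rho$, and the law of $\lambda$ does not depend on the ambient dimension.

### 3.3 The optimal state estimator

Suppose that $\rho$ has rank at most $r$, where $r=d$ is allowed. We use the PGM of [3, 4] with an unnormalized Wishart ensemble. Let $\gamma$ be the law of a $d\times r$ matrix $Y$ with independent standard complex Gaussian entries, and put
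$$Q=YY^\dagger,\qquad D=\int Q^{\otimes n}\,d\gamma .$$
By Wick's formula, $D$ is a linear combination of permutations, so it commutes with every $M^{\otimes n}$. Let $D^+$ be its pseudo-inverse. The positive operators $D^+Q^{\otimes n}\gamma(dY)$ integrate to the projector $\Pi$ onto the range of $D$. Together with $I-\Pi$, they form a measurement.

**Lemma 6 (Identical copies have the largest Laplace transform).** *The outcome $I-\Pi$ has probability zero. For every Hermitian $\Theta\prec I$, with $\Sigma=(I-\Theta)^{-1}$, the observed matrix $Q$ satisfies*
$$\mathbb E e^{\operatorname{tr}\Theta Q}=(\det\Sigma)^r\prod_{t=1}^n\operatorname{tr}(\rho_t\Sigma)\le(\det\Sigma)^r\big(\operatorname{tr}\rho\Sigma\big)^n .$$

*Proof.* A vector in the kernel of $D$ is annihilated by $Q^{\otimes n}$ for almost every $Y$, and hence for every $Y$. Taking for $Q$ the projector onto the support of $\rho$ shows that $\Pi\varrho=\varrho$.

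The measure $e^{\operatorname{tr}\Theta Q}\gamma(dY)$ is $(\det\Sigma)^r$ times the law of $\Sigma^{1/2}Y$. Therefore
$$\int e^{\operatorname{tr}\Theta Q}Q^{\otimes n}\,d\gamma=(\det\Sigma)^r D\,\Sigma^{\otimes n}.$$
Multiplying by $\varrho D^+$ and taking the trace gives the equality. The inequality compares the geometric and arithmetic means of the numbers $\operatorname{tr}(\rho_t\Sigma)$. ∎

Let $\ell=rd+\log(1/\delta)$. For a state $\sigma$, define the norm $N_\sigma(\Theta)=\|\Theta\|+\sqrt{(n/\ell)\operatorname{tr}\sigma\Theta^2}$. Our estimator $\hat\rho$ is any state $\sigma$ of rank at most $r$ such that
$$|\operatorname{tr}\Theta(Q-rI-n\sigma)|\le C_2\,\ell\,N_\sigma(\Theta)\quad\text{for all Hermitian $\Theta$ of rank at most $2r$},\tag3$$
where $C_2$ is a large absolute constant. If there is no such state, the output is arbitrary.

**Theorem 7 (Optimal tomography).** *For every product state whose average has rank at most $r$, with probability at least $1-\delta$,*
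$$1-\mathrm F(\rho,\hat\rho)\lesssim\frac{rd+\log(1/\delta)}n,\qquad \|\hat\rho-\rho\|_1\lesssim\sqrt{\frac{rd+\log(1/\delta)}n}.$$

The proof is in Appendix D. Both bounds match the limits of Section 2.2.

## 4 Conclusion

One copy from each of $n$ arbitrary sources is as useful as $n$ copies of their average, up to a constant factor, for estimating that average or its spectrum. For the spectrum this includes a logarithmic saving which classical sources do not retain.

Our estimators use joint measurements, and we have not studied their running time. Two further questions are how much entanglement between sources they tolerate, and whether one copy per source matches the identical-copy rate for every Lipschitz property of the average.

## A Proof: Lower bound for the spectrum

For bounded $d$, Theorem 1 follows from the two-point bound $c/\sqrt n$ for a coin with bias near $3/4$. We therefore assume that $d$ is large, and set $M=\lceil2\log_2d\rceil$.

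**Two priors.** Let $a\in(0,1/2]$ and $\kappa=\min\{a,\sqrt a/M\}$. We construct two laws for $T\in[0,1]$ such that:

- their first $M$ moments agree;
- $\mathbb E|T-a|\le\kappa$ under both;
- the two values of $\mathbb E(a-T)_+$ differ by at least $c\kappa$.

Write $a=\sin^2(\theta/2)$ with $\theta\in(0,\pi/2]$. Let $N=\max\{M,\lceil C_0/\sqrt a\rceil\}$ for a large constant $C_0$, and put
$$U(\varphi)=\cos(3N\varphi)\Big(\frac{\sin(N\varphi/2)}{N\sin(\varphi/2)}\Big)^4 .$$
All frequencies of this trigonometric polynomial exceed $N$ in absolute value. Also $U(0)=1$, and $|U|+|U''|/N^2\lesssim(1+N|\varphi|)^{-4}$ on $[-\pi,\pi]$.

Let $\nu$ be the image of the signed measure $N^{-1}U''(\varphi-\theta)\,d\varphi$ on the circle under $\varphi\mapsto\sin^2(\varphi/2)$. It annihilates polynomials of degree at most $M$, and its total variation is $O(1)$. Since $|\sin^2(\varphi/2)-a|\lesssim\sqrt a\,|\varphi-\theta|+|\varphi-\theta|^2$, we have $\int|t-a|\,d|\nu|\lesssim\sqrt a/N\asymp\kappa$.

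The function $(a-\sin^2(\varphi/2))_+$ has second derivative $\frac12\sin\theta\,(\delta_\theta+\delta_{-\theta})-\frac12\cos\varphi\,\mathbf 1_{|\varphi|<\theta}$. Two integrations by parts give, for $C_0$ large,
$$\int(a-t)_+\,d\nu=\frac{\sin\theta}{2N}\big(1+U(2\theta)\big)+O(N^{-2})\gtrsim\kappa .$$
The two laws are $c\nu_+$ and $c\nu_-$ for a small constant $c$, each completed by an atom at $a$.

Now set $b=\min\{d/(18\sqrt n),M^2\}$. If $b\ge2$, take $a=1/b$ and $V=bT$. Otherwise take $a=1/2$ and $V=1+b(T-1/2)$. With $\eta=b\kappa$, both cases give
$$V\ge0,\qquad|V-1|\le b,\qquad\mathbb E|V-1|\le\eta\le1,\qquad b\lesssim M^2\eta,\qquad\eta\asymp\varepsilon_*(n,d).$$
The two values of $\mathbb E(1-V)_+$ differ by at least $c\eta$.

Let $m=\lfloor d/2\rfloor$ and draw $V_1,\dots,V_m$ independently from one of the two laws. Let $G$ be a Haar-random conjugate of $\operatorname{diag}(V_1,\dots,V_m,1,\dots,1)$. The unknown state is $\rho=G/\operatorname{tr}G$.

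**The spectra are separated.** The number $\bar t=\mathbb E\operatorname{tr}G\in[d/2,2d]$ is the same under both priors. The statistic $\Gamma(\alpha)=\sum_j(1/\bar t-\alpha_j)_+$ is $1$-Lipschitz in $\ell_1$, so
$$\Big|\Gamma(\alpha)-\frac1{\bar t}\sum_{j\le m}(1-V_j)_+\Big|\le\frac{|\operatorname{tr}G-\bar t|}{\bar t}.$$
We have $\mathbb E(V-1)^2\le b\eta\lesssim M^2\eta^2$. By Chebyshev's inequality, with probability $0.99$, $\Gamma(\alpha)$ lies within $O(M\eta/\sqrt d)=o(\eta)$ of $m\,\mathbb E(1-V)_+/\bar t$. These centers differ by at least $c\eta$ between the priors.

**The priors are indistinguishable.** Let $a_0=40n/d$, and give the learner a Poisson number of copies:
$$\Omega(G)=\bigoplus_{k\ge0}e^{-a_0\operatorname{tr}G}\,\frac{(a_0G)^{\otimes k}}{k!}.$$
The mean number is at least $20n$, so at least $n$ copies are available with probability at least $0.94$.

We change the law of one $V_j$ at a time. Group coordinate $j$ with the $d-m$ constant coordinates, forming a block of dimension $q\ge d/2$. By Haar invariance, we may first replace this block by $G_1=I+(V_j-1)\phi\phi^\dagger$, with $\phi$ a uniform unit vector in $\mathbb C^q$.

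The state $\Omega(G_1\oplus G_2)$ is obtained from $\Omega(G_1)\otimes\Omega(G_2)$ by shuffling the copies. The complementary block $G_2$ and the final rotation are independent of $G_1$. By data processing, it is enough to bound the trace norm of $\Xi=\mathbb E_0\Omega(G_1)-\mathbb E_1\Omega(G_1)$, where the subscript denotes the law of $V_j$.

A direct computation gives
$$\operatorname{tr}\big[\Omega(G_1)\Omega(G_1')\Omega(I)^{-1}\big]=\exp\big(a_0(V-1)(V'-1)|\langle\phi,\phi'\rangle|^2\big).$$
Moreover $\mathbb E|\langle\phi,\phi'\rangle|^{2k}=k!/(q(q+1)\cdots(q+k-1))\le k!/q^k$, and $a_0b^2/q\le1/4$. By Cauchy–Schwarz,
$$\|\Xi\|_1^2\le\operatorname{tr}\big[\Xi^2\Omega(I)^{-1}\big]\le\sum_{k>M}\Big(\frac{a_0}q\Big)^k\big(\mathbb E_0(V-1)^k-\mathbb E_1(V-1)^k\big)^2\le4^{1-M}.$$
After all $m$ changes, the total trace norm is at most $d\,2^{-M}\le1/d$.

An estimator with error below a small multiple of $\eta$ with probability $2/3$ would, through $\Gamma$, identify the prior with probability above $0.55$. This is impossible for large $d$. ∎

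## B Proof: Fixed-point equation

For a state $\tau$, write $\|M\|_\tau=\operatorname{tr}(\tau M^\dagger M)^{1/2}$. This seminorm satisfies Cauchy–Schwarz and $\|MM'\|_\tau\le\|M\|\,\|M'\|_\tau$. For Hermitian $X$, the resolvent $(z-X)^{-1}$ is normal and has norm at most $1/2$. The spectral theorem gives
$$\int_{\mathbb R}\|(z-X)^{-1}\|_\tau^2\,du=\frac\pi2.\tag4$$
Let $g=g(z)=\mathbb EZ(z)$ and $w=z-g$.

**Step 1: fluctuations.** Since $Z$ is central, its value on $\lambda$ is the normalized trace of $(z-X_n)^{-1}$ in that representation. By (F1) and (F2) with $\zeta=\sqrt n\,z$,
$$z-Z=z\prod_{t=1}^n\big(1-(\sqrt n\,z-J_t)^{-2}\big)=W\Big(1-\frac{(z-X_n)^{-2}}n\Big).$$
Here $W$ is $z$ times the first $n-1$ factors. It acts trivially on site $n$, and $\|W\|\le|z|(1+\frac1{4n})^n\le2|z|$.

By symmetry, for each $t$, the operator $Z$ is within $\frac{|z|}n\|(z-X_t)^{-1}\|_\varrho$, in the seminorm $\|\cdot\|_\varrho$, of an operator acting trivially on site $t$.

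We apply the quantum Efron–Stein argument of [10, Theorem 6.6]. The maps $\mathcal E_tM=\operatorname{tr}_t(\rho_tM)\otimes I_t$ are commuting orthogonal projections for $\|\cdot\|_\varrho$. Hence $\|Z-g\|_\varrho^2\le\sum_t\|Z-\mathcal E_tZ\|_\varrho^2$, and so
$$\mathbb E|Z-g|^2\le\frac{|z|^2}{n^2}\sum_t\|(z-X_t)^{-1}\|_\varrho^2 .$$
Together with (4), this yields
$$\mathbb E|Z-g|^2\le\frac{|z|^2}{4n},\qquad\int_{\mathbb R}\frac{n\,\mathbb E|Z-g|^2}{|z|^2}\,du\le\frac\pi2.\tag5$$

**Step 2: an exact identity.** Add a site $0$, used only in the analysis, and put
$$R=\Big(z-\frac1{\sqrt n}\sum_{s=1}^nS_{0s}\Big)^{-1},\qquad R_t=\Big(z-\frac1{\sqrt n}\sum_{s\ne t}S_{0s}\Big)^{-1}.$$
Then $R-R_t=n^{-1/2}R_tS_{0t}R$ and $S_{0t}R_tS_{0t}=(z-X_t)^{-1}$. Substituting both into $zR=I+n^{-1/2}\sum_tS_{0t}R$ gives
$$(z-Z)R=I+\frac1{\sqrt n}\sum_tS_{0t}R_t.\tag6$$

Let $\mathbb E_j$ and $\|\cdot\|_j$ refer to the state $v_jv_j^\dagger\otimes\varrho$, and let $m_j=\mathbb E_jR$. The operator $R_t$ acts trivially on site $t$. Tracing out that site thus replaces $S_{0t}$ by $\rho_t^{(0)}$, the matrix $\rho_t$ acting on site $0$. Averaging over the sources gives
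$$\frac1{\sqrt n}\sum_t\mathbb E_j\big[\rho_t^{(0)}R\big]=\sqrt n\,\mathbb E_j\big[\rho^{(0)}R\big]=x_jm_j .$$
Applying $\mathbb E_j$ to (6), we obtain
$$(w-x_j)m_j=1+e_j,\qquad e_j=\mathbb E_j[(Z-g)R]-\frac1{\sqrt n}\sum_t\mathbb E_j\big[\rho_t^{(0)}(R-R_t)\big].$$
We have $\|R-R_t\|_j\le\|R\|_j/(2\sqrt n)$. Since $\rho_t^2\preceq\rho_t$, we also have $\frac1n\sum_t\|\rho_tv_j\|\le\sqrt{\alpha_j}$. Cauchy–Schwarz, the normality of $Z$ and (5) now give
$$|e_j|\le\frac12\Big(\frac{|z|}{\sqrt n}+\sqrt{\alpha_j}\Big)\|R\|_j.\tag7$$

**Step 3: closing the equation.** We have
$$g=\frac1n\sum_t\operatorname{tr}[(\rho_t\otimes\varrho)R_t],\qquad\sum_j\alpha_jm_j=\frac1n\sum_t\operatorname{tr}[(\rho_t\otimes\varrho)R].$$
Therefore
$$e_0:=\sqrt n\,g-\sum_jx_jm_j=-\frac1n\sum_t\operatorname{tr}[(\rho_t\otimes\varrho)R_tS_{0t}R].$$
By Cauchy–Schwarz and (4), $\int|e_0|\,du\le\pi/2$. Moreover,
$$\sqrt n\,g-H_x(w)=e_0+\sum_j\frac{x_je_j}{w-x_j}.$$
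By (2), $|w-x_j|\ge\frac34|z-x_j|$. Using (7), $x_j/\sqrt n\le\sqrt{\alpha_j}$ and $x_j\le|z|+|z-x_j|$, we find
$$\frac{x_j|e_j|}{|z|\,|w-x_j|}\lesssim\sqrt{\alpha_j}\Big(\frac1{|z-x_j|}+\frac1{|z|}\Big)\|R\|_j .$$
By Cauchy–Schwarz and (4), the right side has integral $O(\sqrt{\alpha_j})$. Thus
$$\int_{\mathbb R}\frac{|\sqrt n\,g-H_x(z-g)|}{|z|}\,du\lesssim1+\sum_j\sqrt{\alpha_j}\lesssim\sqrt d.\tag8$$

**Step 4: returning to $Z$.** On the half-plane of imaginary part at least $2$, we have $|H_x'|\le\sqrt n/4$. Hence $\mathrm{res}_x\le a+b$, where $a$ is the integrand of (8) and $b=\frac54\sqrt n\,|Z-g|/|z|$. Since $\min\{\mathrm{res}_x,\mathrm{res}_x^2\}\le2a+4b^2$, the bounds (5) and (8) prove Lemma 2. ∎

## C Proof: Stability

Write $\Delta=\|\xi-\xi'\|_1$ and $\Lambda(f)=\sum_jf(\xi_j)-\sum_jf(\xi_j')$. For $t\ge0$, let
$$\chi(t)=\#\{j:\xi_j>t\}-\#\{j:\xi'_j>t\}.$$
Both vectors are sorted, so $\Delta=\int|\chi|$. Let $f$ vanish on $(-\infty,0]$ and have derivative $\operatorname{sign}\chi$ on $(0,\infty)$, with $\operatorname{sign}0=0$. Then $\Lambda(f)=\Delta$. The derivative $f'$ has compact support, and $\|f'\|_2^2\le\Delta$ because $\chi$ takes integer values.

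Split $f=f_0+f_1$, where $f_0(t)=f(\min\{t,1\})$. We approximate each part on $[0,\infty)$ within a constant times
$$\omega(t)=\frac{\min\{\sqrt t,1\}}K+\frac1{K^2}.$$
By Cauchy–Schwarz, $\sum_j\omega(\xi_j)$ and $\sum_j\omega(\xi_j')$ are at most
$$E=\frac{\min\{d,\ d^{1/2}n^{1/4}\}}K+\frac d{K^2}.$$
For a function $\Psi$ analytic on $|\operatorname{Im}w|\le3$, write $\Psi^*(u)=\sup\{|\Psi(w)|:|\operatorname{Re}w-u|\le1,\ |\operatorname{Im}w|\le3\}$.

**Small eigenvalues.** The function $v(t)=17/((t+1)^2+16)$ decreases from $1$ to $0$ on $[0,\infty)$. It satisfies $1-v(t)\lesssim\min\{t,1\}$, and $|v'|\gtrsim1$ on $[0,1]$. Hence $f_0=\phi\circ v$ on $[0,\infty)$, where $\phi$ is bounded and $O(1)$-Lipschitz on $[0,1]$.

Timan's theorem [19] gives a polynomial $P$ of degree at most $K$ such that
$$|\phi(s)-P(s)|\lesssim\frac{\sqrt{s(1-s)}}K+\frac1{K^2}\quad\text{on }[0,1].$$
Thus $|f_0-P\circ v|\lesssim\omega$. Put $\Psi_0=P\circ v-P(0)$, noting that $\Lambda$ vanishes on constants. Since $P$ is bounded on $[0,1]$, its coefficients are at most $C^K$. On the strip, $|v(w)|\le17/(1+(\operatorname{Re}w+1)^2)$. It follows that
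$$\Psi_0^*(u)\le C^K/(1+u^2).\tag9$$

**Large eigenvalues.** Let $k$ be the probability density proportional to $(\sin t/t)^4$, and let $k_a(t)=ak(at)$. Put
$$f_{\rm hi}=f_1*k_K,\qquad f_{\rm lo}=f_1*k_{1/K^2}.$$
We have $|f_1-f_{\rm hi}|\lesssim1/K$ everywhere. Since $f_1$ vanishes on $(-\infty,1]$, the error at points $t\le1/2$ is at most $\int_{|s|\ge1/2}|s|k_K(s)\,ds\lesssim K^{-3}$. Hence $|f_1-f_{\rm hi}|\lesssim\omega$.

Next, $|f_{\rm lo}'|\le1$ and $|f_{\rm lo}''|\lesssim K^{-2}$. Therefore $|\Lambda(f_{\rm lo})|\lesssim B(\xi)+B(\xi')$.

Finally, $\Psi_1=f_{\rm hi}-f_{\rm lo}$ equals $f_1'*\psi$, where $\psi$ is the entire antiderivative of $k_K-k_{1/K^2}$ that vanishes at $\pm\infty$. The bound $|k(w)|\lesssim e^{4|\operatorname{Im}w|}(1+|w|)^{-4}$ gives $|\psi'(w)|\le C^K(1+|\operatorname{Re}w|)^{-4}$ on the strip. Integrating horizontally from $\pm\infty$ gives $|\psi(w)|\le C^K(1+|\operatorname{Re}w|)^{-3}$. Thus
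$$\Psi_1^*\le C^K\,|f'|*(1+|\cdot|)^{-3}.\tag{10}$$

Put $\Psi=\Psi_0+\Psi_1$. By (9), (10) and Young's inequality, $\Psi^*$ tends to zero at infinity, $\|\Psi^*\|_\infty\le C^K$ and $\|\Psi^*\|_2\le C^K(1+\sqrt\Delta)$. We have also shown that
$$\Delta\le C\big(E+B(\xi)+B(\xi')\big)+|\Lambda(\Psi)|.\tag{11}$$

**The analytic part.** By (2), the curve $w(u)=z-Z(z)$ is a graph over the real axis inside $2\le\operatorname{Im}w\le5/2$. It satisfies $|w-z|\le1/2$, $|w|\ge\frac34|z|$ and $|dw|\le\frac54\,du$. We also have
$$\sum_j\frac1{w-\xi_j}-\sum_j\frac1{w-\xi_j'}=\frac{H_\xi(w)-H_{\xi'}(w)}w .$$
On the curve, this expression is $O(\mathrm{res}_\xi+\mathrm{res}_{\xi'})$. Cauchy's formula on the region between the curve and its complex conjugate gives
$$|\Lambda(\Psi)|\lesssim\int\Psi^*\,(\mathrm{res}_\xi+\mathrm{res}_{\xi'})\,du .$$
Let $\bar A=A(\xi)+A(\xi')$. We split each residual according to whether it exceeds $1$, and obtain
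$$|\Lambda(\Psi)|\le C\big(\|\Psi^*\|_\infty\bar A+\|\Psi^*\|_2\sqrt{\bar A}\big)\le\frac\Delta2+1+C_1^K\bar A .$$
Inserting this in (11) proves Lemma 4 with an extra additive constant. That constant can be removed by using $C^K\sqrt{\bar A}\le K^{-2}+K^2C^{2K}\bar A$ in the last step and enlarging $C_1$, since $K^{-2}\le E$. ∎

## D Proof: Optimal tomography

**The true state satisfies (3).** Let $E=Q-rI-n\rho$. For $\|\Theta\|\le1/2$, we have $\log\det\Sigma\le\operatorname{tr}\Theta+\operatorname{tr}\Theta^2$ and $\Sigma\preceq I+\Theta+2\Theta^2$. Lemma 6 therefore gives
$$\log\mathbb Ee^{\operatorname{tr}\Theta E}\le r\operatorname{tr}\Theta^2+2n\operatorname{tr}\rho\Theta^2 .$$
If $N_\rho(\Theta)\le1$, the right side at $\pm\Theta/2$ is at most $rd/4+\ell/2\le\ell$. Hence, for all $s>0$,
$$\mathbb P\big(|\operatorname{tr}\Theta E|>2(s+1)\ell\big)\le2e^{-s\ell}.\tag{12}$$

Let $P$ be the projector onto the kernel of $\rho$. We make (12) uniform over two sets.

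The first is the $N_\rho$-unit ball of the space of Hermitian $\Theta$ with $P\Theta P=0$. This space has real dimension at most $2rd$, so the ball has a $1/2$-net of size at most $5^{2rd}$. The supremum of $|\operatorname{tr}\Theta E|$ over the ball is at most twice its maximum over the net.

The second is the set $\mathcal S$ of Hermitian $\Theta=P\Theta P$ with rank at most $2r$ and $\|\Theta\|\le1$. On it, $N_\rho$ is the operator norm. Covering the eigenvalues and the $d\times2r$ matrix of eigenvectors gives a $1/4$-net in $\mathcal S$ of size $e^{O(rd)}$. The difference between an element and its net point has rank at most $4r$ and norm at most $1/4$, so it is a sum of two elements of $\frac14\mathcal S$. The supremum is again at most twice the maximum over the net.

By (12) with a large constant $s$ and a union bound, both suprema are $O(\ell)$ with probability at least $1-\delta$. Every $\Theta$ of rank at most $2r$ splits as $P\Theta P+(\Theta-P\Theta P)$. The first part lies in $\|\Theta\|\,\mathcal S$. The second lies in the space above and has $N_\rho$-norm at most $2N_\rho(\Theta)$. Thus $\rho$ satisfies (3) on this event.

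**Two solutions of (3) are close.** On the same event, both $\rho$ and $\hat\rho$ satisfy (3). For every $\Theta$ of rank at most $2r$,
$$n\,|\operatorname{tr}\Theta(\rho-\hat\rho)|\le C_2\,\ell\,\big(N_\rho(\Theta)+N_{\hat\rho}(\Theta)\big).\tag{13}$$

The support of $\rho+\hat\rho$ has dimension at most $2r$. By the theorem of Fuchs and Caves [20], it has an orthonormal basis in which the outcome distributions $p$ and $q$ of the two states satisfy $\sum_i\sqrt{p_iq_i}=\mathrm F(\rho,\hat\rho)$. For states that are singular on this support, this follows from the full-rank case by continuity and compactness of the set of bases.

In this basis, take
$$\Theta=\operatorname{diag}\Big(\frac{p_i-q_i}{p_i+q_i}\Big),\qquad\Delta=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}.$$
Then $\|\Theta\|\le1$ and $\operatorname{tr}\Theta(\rho-\hat\rho)=\operatorname{tr}(\rho+\hat\rho)\Theta^2=\Delta$. Inequality (13) becomes $n\Delta\lesssim\ell+\sqrt{n\ell\Delta}$, so $\Delta\lesssim\ell/n$. Finally,
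$$1-\mathrm F(\rho,\hat\rho)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\frac\Delta2 .$$
The trace norm bound follows from the Fuchs–van de Graaf inequality $\|\rho-\hat\rho\|_1\le2\sqrt{1-\mathrm F(\rho,\hat\rho)^2}$. ∎
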